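# Diagonalisation Loops: Undecidable Halting & Termination for Branch-Free Polynomial Programs via Smoothing

Claude

*Autonomous unpublished manuscript*

**Abstract.** A loop whose body contains if-statements can simulate any Turing machine. For a loop whose body is a single polynomial assignment, the decidability of halting on a given input, and of termination on all real inputs, has remained open. We show that both problems are undecidable. Following Diagonalisation SGD of Wagner, Khajwal and Ong, we smooth the conditionals of a program and improve the accuracy of the smoothing at every iteration. In exponential coordinates this whole process, including the schedule of accuracies, is the iteration of one polynomial map. We obtain a loop with four integer variables, using only addition and multiplication, that performs one step of a universal Turing machine per iteration. Hence Positivity is undecidable for polynomial recursive sequences. For quadratic updates and linear guards, termination is $\Pi^0_2$-complete over the integers and the rationals. Over the reals it is $\Pi^0_2$-complete for non-strict guards and $\Pi^1_1$-complete in general.

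## 1 INTRODUCTION

We study *single-path polynomial loops*

$$\textbf{while } C(\mathbf X)\ \textbf{ do }\ \mathbf X:=P(\mathbf X), \tag{1}$$

where $P$ is a polynomial map with integer coefficients and the guard $C$ is a conjunction of linear inequalities. The body contains no branching, division or nondeterminism. The *halting* problem asks whether (1) stops on a given input. The *termination* problem asks whether it stops on every input from a domain such as $\mathbb Z$, $\mathbb Q$ or $\mathbb R$.

**Linear and Triangular Loops.** For affine $P$, termination is decidable over $\mathbb R$ and $\mathbb Q$ (Tiwari, 2004; Braverman, 2006) and over $\mathbb Z$ (Hosseini et al., 2019). Halting amounts to the Positivity problem for linear recurrences, whose decidability is a long-standing question (Ouaknine and Worrell, 2014). For triangular, weakly non-linear $P$, termination over $\mathbb R$ and halting are both decidable (Frohn et al., 2020; Hark et al., 2020).

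For general $P$, termination over $\mathbb Z$ is undecidable by Hilbert's tenth problem. That reduction uses the quantifier over integer inputs and says nothing about a given input or about real inputs. To our knowledge both cases have remained open.

The obstacle to simulating a machine is that a polynomial cannot branch: if it equals one affine function on an open set, it does so everywhere. One can approximate conditionals smoothly, but this may change the answer.

**Example 1.1.** The loop $\textbf{while } z<1\textbf{ do } z:=\max(z,0)$ runs forever from $z=0$. Replace its body by $z:=\eta\log_2(2^{z/\eta}+1)$, which differs from it by at most $\eta$. After $k$ iterations $z=\eta\log_2(k+1)$. So the smoothed loop halts for every fixed $\eta>0$.

**Diagonalisation.** Wagner, Khajwal and Ong (2024) meet a similar difficulty when optimising programs with if-statements. They smooth the conditionals by recursion on the syntax, with an accuracy coefficient $\eta$, and take the $k$-th gradient step with a coefficient $\eta_k\to0$. A summability condition, which can be met by inspecting the syntax, then gives a guarantee for the unsmoothed program.

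We apply this idea to the iterations of a loop. In Example 1.1, the schedule $\eta_k=2^{-k}\eta_0$ keeps $z\le\eta_0$ forever. The additional observation we need is that a polynomial loop can generate such a schedule by itself.

**Contributions.** Our main result is that halting is undecidable for a fixed loop (1) with four integer variables and a guard comparing two of them (Theorem 5.4). The simulation takes one iteration per machine step.

We then determine the exact degree of unsolvability of termination over $\mathbb Z$, $\mathbb Q$ and $\mathbb R$ (Theorem 5.5). The lower bounds hold for updates of degree two, which is the least possible degree. Over $\mathbb R$, one strict inequality takes the problem outside the arithmetical hierarchy.

As consequences, Positivity and Ultimate Positivity are undecidable for the polynomial recursive sequences of Cadilhac et al. (2020), and so is a comparison problem for branching processes.

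**Related Work.** Kovács and Varonka (2023) survey the boundary of decidability for loops. Undecidability is known for multipath polynomial programs (Bradley et al., 2005) and for nondeterministic choice among polynomial maps (Ko et al., 2018). For a single polynomial map, Müllner et al. (2024) prove that point-to-point reachability is at least as hard as the Skolem problem, which is not known to be undecidable.

Turing machines can be simulated by piecewise affine maps (Koiran et al., 1994; Siegelmann and Sontag, 1995), whose stack encoding we use. They can also be simulated by trigonometric maps (Koiran and Moore, 1999), polynomial differential equations (Graça et al., 2008) and analytic diffeomorphisms (Cardona et al., 2022). None of these is an iterated polynomial map.

The closest work is by Bournez (2026a), who computes the primitive recursive functions by iterating polynomial maps, provided that a small enough step size is supplied as an external parameter. Bournez (2026b) treats P and PSPACE through Euler steps of a polynomial field. In our construction no parameter depends on the length of the computation, as a reduction from the halting problem requires.

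The smoothing of programs at fixed accuracy is studied by Khajwal et al. (2023). The passage from $(\max,+)$ to $(+,\times)$ is Maslov dequantisation (Viro, 2001), or inverse ultradiscretisation (Tokihiro et al., 1996). Korsky and Berwick (2019) use a geometrically shrinking scale to control the errors of an input-driven stack in a neural network. Our counter machines use the restart technique of Blondel et al. (2001) and Kurtz and Simon (2007), and the link between recurrence and infinite branches of trees (Harel, 1986).

## 2 PROBLEM SETUP

We describe loop bodies with conditionals by *expressions* in variables $z_1,\dots,z_n$:

$$E::=\ell\mid E+E\mid E-E\mid\max(E,E).$$

The *leaves* $\ell$ are affine forms with rational coefficients. The only conditional is $\max(E,F)$, which means $\textbf{if }E-F<0\textbf{ then }F\textbf{ else }E$. We write $[\![E]\!]:\mathbb R^n\to\mathbb R$ for the function defined by $E$.

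**Expressivity.** Minima and integer multiples are definable. A *box* is a product of non-empty closed intervals with rational or infinite endpoints. All distances are taken in the maximum norm. The distance to a box is a maximum of affine forms, so the distance to a finite union of boxes is definable too. Separated case distinctions can also be expressed:

**Lemma 2.1.** *Let $B_1,\dots,B_m$ be pairwise disjoint boxes, and let $\ell_i$ be a rational affine form that is bounded on $B_i$. One can compute an expression $E$ such that $[\![E]\!]=\ell_i$ on $B_i$ for every $i$.*

**Problem Statement.** Write $\mathbf X^k=P^k(\mathbf X^0)$. The loop (1) *diverges* on $\mathbf X^0$ if $C(\mathbf X^k)$ holds for all $k\ge0$, and otherwise it *halts* on $\mathbf X^0$. The inequalities in $C$ have integer coefficients and may be strict or non-strict.

> **Halting.** Given a loop (1) and an integer vector $\mathbf X^0$, does the loop halt on $\mathbf X^0$?
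>
> **Termination over $R$.** Given a loop (1), does it halt on every input with entries in $R$?

**Standard Facts.** Let $\varphi_e$ be the $e$-th partial computable function. Completeness refers to computable many-one reductions. We use the following facts (Rogers, 1967; Minsky, 1967).

- **(F1)** The sets of $e$ for which $\operatorname{dom}\varphi_e$ is non-empty, finite, or all of $\mathbb N$ are complete for $\Sigma^0_1$, $\Sigma^0_2$ and $\Pi^0_2$, respectively.
- **(F2)** There is a uniformly decidable family of trees $\mathcal T_e\subseteq\mathbb N^{<\omega}$ such that $\{e:\mathcal T_e\text{ has no infinite branch}\}$ is $\Pi^1_1$-complete.
- **(F3)** Any program for a partial computable function of at most two arguments can be converted effectively into a counter machine with a fixed number of counters.

## 3 SMOOTHING

For an accuracy coefficient $\eta>0$, define

$$[\![\ell]\!]_\eta=\ell,\qquad [\![E\pm F]\!]_\eta=[\![E]\!]_\eta\pm[\![F]\!]_\eta,$$

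$$[\![\max(E,F)]\!]_\eta=\eta\log_2\big(2^{[\![E]\!]_\eta/\eta}+2^{[\![F]\!]_\eta/\eta}\big).$$

Wagner et al. (2024) blend the values of two branches with logistic weights. The last clause blends their gradients with logistic weights, and this variant becomes algebraic after exponentiation. Its error depends only on the syntax:

**Lemma 3.1 (Uniform Approximation).** *If $E$ contains at most $\mu$ occurrences of $\max$, then $\big|[\![E]\!]_\eta-[\![E]\!]\big|\le\mu\eta$ on $\mathbb R^n$.*

For a tuple $\mathbf E=(E_1,\dots,E_n)$, the letter $\mu$ will always denote a positive integer bounding the number of occurrences of $\max$ in each component.

## 4 DIAGONALISATION LOOPS

Call an integer $N\ge2$ a *rate* for $\mathbf E$ if $N\ell$ has integer coefficients, including its constant term, for every leaf $\ell$. Rates can be taken arbitrarily large. The *diagonal iteration* of $\mathbf E$ is

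$$\mathbf z^{k+1}=[\![\mathbf E]\!]_{\eta_{k+1}}(\mathbf z^k),\qquad \eta_k=\eta_0N^{-k}. \tag{2}$$

Although (2) applies a different transcendental function at each step, it is a polynomial iteration in suitable coordinates. Call $\mathbf X=(W,U,X_1,\dots,X_n)$ *admissible* if its entries are positive reals and $U>W$. An admissible vector encodes both an accuracy and a program state:

$$\eta(\mathbf X)=\frac1{\log_2(U/W)},\qquad z_j(\mathbf X)=\eta(\mathbf X)\log_2\frac{X_j}{W}. \tag{3}$$

**Proposition 4.1 (Compilation).** *Given $\mathbf E$ and a rate $N$, one can compute a polynomial map $P$ in $n+2$ variables with the following properties.*

1. *Its components are non-zero, are homogeneous of a common degree at least two, and have coefficients in $\mathbb N$.*
2. *If $\mathbf X^0$ is admissible, then so is every $\mathbf X^k$, and $\eta_k=\eta(\mathbf X^k)$ and $\mathbf z^k=\mathbf z(\mathbf X^k)$ satisfy (2) exactly.*

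For Example 1.1 and $N=2$ one may take $P(W,U,X)=(W^2,\ U^2,\ X^2+W^2)$. Squaring halves the accuracy coefficient, and the addition evaluates the smoothed conditional.

The tests we need become linear guards. By (3), $z_j$ has the sign of $X_j-W$, and $z_j-1$ has the sign of $X_j-U$. To start (2) from $\mathbf z^0$ with $\eta_0=1/\lambda$, we use the input

$$\mathbf X^0=\big(1,\ 2^{\lambda},\ 2^{\lambda z_1^0},\dots,2^{\lambda z_n^0}\big). \tag{4}$$

It is an integer vector whenever $\lambda$ and all $\lambda z^0_j$ are natural numbers.

## 5 SIMULATING MACHINES

It remains to show that the diagonal iteration follows the unsmoothed program for all time.

### 5.1 Stacks and Given Inputs

A *two-stack machine* has a finite set of states and two stacks, which hold words over $\{1,\dots,g\}$. In each step it reads its state and both top symbols, reading $0$ from an empty stack. It then deterministically changes state and replaces each top symbol by a word of length at most two. On an empty stack that word is pushed. Such machines simulate one-tape Turing machines step for step.

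We assume that every configuration has a successor. We number the states by elements of $\mathbb N\setminus\{1\}$ and use state $0$ as a signal.

**Proposition 5.1 (Real-Time Simulation).** *For every two-stack machine one can compute a map $P$ in the four variables $(W,U,X_1,X_2)$, as in Proposition 4.1, with the following property. From any configuration one can compute a positive integer input $\mathbf X^0$ such that, for all $k\ge0$, we have $X_1^k<U^k$ if the machine is in state $0$ after $k$ steps, and $X_1^k>U^k$ otherwise.*

To see why the schedule suffices, store each stack in the base-$b$ digits of a real number. A pop multiplies the current error by $b$ and a push divides it by $b$. An error introduced at height $h$ can therefore grow by a factor of at most $b^h$, however long the run lasts. If $h_k$ is the height at step $k$, it is enough that

$$\mu\sum_{k\ge1}b^{h_k}\eta_k\le\frac1{4b}. \tag{5}$$

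Heights grow at most linearly, so a geometric schedule satisfies (5).

### 5.2 Counters and Arbitrary Inputs

For termination we must also control inputs that encode no configuration. Counters are convenient here because increments and decrements do not amplify errors.

Our *counter machines* have finitely many states, numbered in $\mathbb N$, and $r$ counters with values in $\mathbb N$. They read one bit from a stream at each step. A *label* $(p,\mathbf t,\beta)$ consists of the state $p$, the test results $t_i=\min(n_i,1)$ for the counter values $n_i$, and the bit $\beta$.

At each label the machine either halts or prescribes a new state and increments $\Delta_i\in\{-1,0,1\}$, with $\Delta_i\ge0$ if $t_i=0$. We assume that some label is non-halting. A *run* may start in **any** configuration and read any stream. An infinite run is *fair* if it reads infinitely many ones.

The stream will be stored in one real variable $x$, updated by the expression

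$$T\equiv4x-\max(0,\,9x-14)+\max(0,\,-14).$$

The last summand is zero before smoothing. As Wagner et al. (2024) note for their calculus, equal functions can have different smoothings. Here the extra summand keeps $0$ an exact fixed point at every accuracy. The strict guard $x>0$ then excludes exactly the streams that end in zeros.

**Proposition 5.2.** *From a counter machine $\mathcal M$ with $r$ counters one can compute two loops $\mathcal L$ and $\mathcal L^{>}$ in $r+5$ variables. They share an update with coefficients in $\mathbb N$. The guard of $\mathcal L$ is non-strict, and the guard of $\mathcal L^>$ has one additional strict inequality. Moreover:*

1. *If $\mathcal L$ diverges on a real input, then $\mathcal M$ has an infinite run.*
2. *If $\mathcal M$ has an infinite run reading only zeros, then $\mathcal L$ diverges on an integer input.*
3. *$\mathcal L^>$ diverges on some real input if and only if $\mathcal M$ has a fair run.*

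### 5.3 Concluding Undecidability

The degree of the update can be lowered at the cost of more variables.

**Lemma 5.3.** *From a loop (1) one can compute a loop whose update has degree at most two and whose guard is the original guard applied to some of its variables. For $R=\mathbb Z,\mathbb Q,\mathbb R$, one loop terminates over $R$ if and only if the other does. Halting for the original loop reduces to halting for the new one. If the original update has coefficients in $\mathbb N$, so does the new one.*

Applying these simulations to suitable machines gives our main results.

**Theorem 5.4 (Undecidability of Halting).** *There is a polynomial map $P$ in four variables, with coefficients in $\mathbb N$, such that the set of positive integer inputs on which*

$$\textbf{while }X_1\ge U\ \textbf{ do }\ (W,U,X_1,X_2):=P(W,U,X_1,X_2)$$

*halts is $\Sigma^0_1$-complete. The same holds for a fixed loop with the same guard, more variables and an update of degree two.*

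**Theorem 5.5 (Complexity of Termination).** *Termination of loops (1) is*

1. *$\Pi^0_2$-complete over $\mathbb Z$ and over $\mathbb Q$;*
2. *$\Pi^0_2$-complete over $\mathbb R$ when all inequalities are non-strict;*
3. *$\Pi^1_1$-complete over $\mathbb R$ in general, already with one strict inequality.*

*Each lower bound holds for updates of degree two. Each also holds for a fixed number of variables and unrestricted degree.*

#### 5.3.1 Discussion

**Proof Rules.** Consider any proof rule with finite certificates and arithmetical side conditions, such as a rule based on semialgebraic ranking functions. The loops it certifies form an arithmetical set. By Theorem 5.5(3), no such rule is sound and complete for termination over $\mathbb R$.

**Size of the Integers.** Proposition 5.1 counts iterations, each of which is a fixed number of arithmetic operations. The bit length of the integers is exponential in the number of iterations and in the length of the machine's input. The simulation is therefore not efficient in the bit model.

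## 6 FURTHER CONSEQUENCES

An integer sequence is *polynomial recursive* if it is a coordinate of an orbit of a polynomial map (Cadilhac et al., 2020). *Positivity* asks whether all its terms are non-negative. *Ultimate Positivity* asks whether all but finitely many are.

**Corollary 6.1.** *For polynomial recursive sequences, Positivity is $\Pi^0_1$-complete and Ultimate Positivity is $\Sigma^0_2$-complete. This holds for one fixed system of four recurrences, with only the initial values varying.*

Since our polynomials have non-negative coefficients, they can also serve as offspring generating functions.

**Corollary 6.2.** *Consider Galton–Watson processes with six types and finitely supported rational offspring distributions. Fix a type $s$. Let $\pi_i(k)$ be the probability that generation $k$, descended from one individual of type $i$, consists entirely of type $s$. Given the process and types $s,i,j$, it is undecidable whether $\pi_i(k)\ge\pi_j(k)$ for all $k$.*

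## 7 CONCLUDING REMARKS

A loop can dispense with its if-statements by smoothing them more accurately at each iteration, and addition and multiplication suffice to do so. This settles halting and termination for single-path polynomial loops with inequality guards.

**Limitations and Future Directions.** Our simulation controls signs and does not produce exact zeros. It therefore leaves open point-to-point reachability and the Skolem problem for polynomial recursive sequences. It says nothing about Positivity for linear recurrences. We have not tried to minimise the number of variables, and Theorem 5.5 does not bound the degree and the number of variables simultaneously.

## A Supplementary Materials for Sections 2 and 3

**Proof of Lemma 2.1.** Two disjoint boxes have disjoint factors in some coordinate, so their distance is positive. Choose positive integers $M$ and $K$ such that $|\ell_i|\le M$ on $B_i$ and $K\operatorname{dist}(B_i,B_j)\ge2M$ for $i\ne j$. Put

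$$E\equiv\max_i\big(\min(\ell_i,M)-K\operatorname{dist}(\mathbf z,B_i)\big).$$

On $B_i$ the $i$-th term equals $\ell_i\ge-M$, and every other term is at most $M-2M=-M$. ∎

**Proof of Lemma 3.1.** For real $a,a'$ we have

$$0\le\eta\log_2\big(2^{a/\eta}+2^{a'/\eta}\big)-\max(a,a')\le\eta.$$

Under each exact operation $+$, $-$ or $\max$, the error in the result is at most the sum of the errors in the arguments. Smoothing a maximum adds at most $\eta$. The claim follows by structural induction. ∎

## B Supplementary Materials for Section 4

**Proof of Proposition 4.1.** Let $\mathcal R$ be the set of quotients $A/A'$, where $A$ and $A'$ are non-zero homogeneous polynomials of equal degree with coefficients in $\mathbb N$. It contains $1$, $U/W$ and each $X_j/W$, and it is closed under sums, products and quotients.

For each subexpression $E$ of $\mathbf E$ we define $R_E\in\mathcal R$. For a leaf $\ell=c_0+\sum_jc_jz_j$, put

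$$R_\ell=(U/W)^{Nc_0}\prod_j(X_j/W)^{Nc_j}.$$

The exponents are integers because $N$ is a rate. Further, put

$$R_{E+F}=R_ER_F,\qquad R_{E-F}=R_E/R_F,\qquad R_{\max(E,F)}=R_E+R_F.$$

Let $\mathbf X$ be admissible, and write $\mathbf z=\mathbf z(\mathbf X)$ and $\eta'=\eta(\mathbf X)/N$. We claim that

$$R_E(\mathbf X)=2^{[\![E]\!]_{\eta'}(\mathbf z)/\eta'}. \tag{6}$$

For a leaf, (3) gives $\log_2R_\ell(\mathbf X)=N\ell(\mathbf z)/\eta(\mathbf X)=\ell(\mathbf z)/\eta'$. The three inductive cases follow by exponentiating the definition of the smoothing.

Write $R_{E_j}=A_j/A'_j$, let $D=W^N\prod_jA'_j$, and define

$$P=\big(D,\ D\cdot(U/W)^N,\ D\cdot R_{E_1},\dots,D\cdot R_{E_n}\big).$$

All denominators cancel, and the first assertion follows. The vector $P(\mathbf X)$ is positive, and the ratio of its second entry to its first is $(U/W)^N>1$. Hence it is admissible and $\eta(P(\mathbf X))=\eta'$. By (6),

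$$z_j(P(\mathbf X))=\eta'\log_2R_{E_j}(\mathbf X)=[\![E_j]\!]_{\eta'}(\mathbf z).$$

Iterating gives (2). ∎

## C Supplementary Materials for Section 5

### C.1 Supplementary Materials for Section 5.1

**Proof of Proposition 5.1.**

*Encoding.* Let $b=2g+2$. For a word $w=a_1\cdots a_m$, written top first, put

$$s(w)=\sum_{i=1}^m2a_ib^{-i}\in[0,1).$$

If the machine reads $a\in\{0,\dots,g\}$ from $w$, then $s(w)\in[2a/b,(2a+1)/b]$. Let $I_a$ be this interval widened by $1/(4b)$ at each end.

The *code* of a configuration $(q,w_1,w_2)$ is $(q+s(w_1),\,s(w_2))$. Its *box* is $(q+I_a)\times I_{a'}$, where $a,a'$ are the symbols read. The box contains every point within $1/(4b)$ of the code. Distinct pairs $(q,a)$ give distinct even numbers $bq+2a$, so the boxes of distinct triples $(q,a,a')$ are disjoint. We have $z_1<1$ on boxes with $q=0$, and $z_1>1$ on boxes with $q\ge2$.

*Transitions.* Replacing a top symbol $a\ne0$ by a word $v$ acts on stack values by

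$$y\mapsto s(v)+b^{-|v|}(by-2a).$$

Pushing $v$ on an empty stack is realised by $y\mapsto s(v)+b^{-|v|}y$. In both cases the slope is $b^{h-h'}$, where $h$ and $h'$ are the old and new heights.

Let $\alpha_1,\alpha_2$ be the two stack maps prescribed for a box, and let $q'$ be the new state. Then

$$(z_1,z_2)\mapsto\big(q'+\alpha_1(z_1-q),\ \alpha_2(z_2)\big)$$

sends the code of each configuration with that box to the code of its successor. By Lemma 2.1 there is a pair of expressions $\mathbf E$ that agrees with this affine map on every box. Choose a rate $N\ge2b^2$ and take $P$ from Proposition 4.1.

*Errors.* Suppose that both initial stacks have height at most $h$. Let $\mathbf z^0$ be the initial code and $\lambda=4\mu b^{h+1}$. The input (4) is then a positive integer vector.

Let $h_j^k\le h+2k$ be the height of stack $j$ after $k$ steps. Let $\mathbf e^k$ be $\mathbf z^k$ minus the code of the $k$-th configuration. We prove by induction that, for $j=1,2$,

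$$b^{h_j^k}|e_j^k|\le\frac{1-2^{-k}}{4b}. \tag{7}$$

This holds for $k=0$. If it holds for $k$, then $\mathbf z^k$ lies in the box of the $k$-th configuration. By Lemma 3.1 and the formula for the slopes,

$$b^{h_j^{k+1}}|e_j^{k+1}|\le b^{h_j^k}|e_j^k|+b^{h_j^{k+1}}\mu\eta_{k+1}.$$

The last term is at most

$$\frac{b^{h+2(k+1)}\,\mu}{4\mu b^{h+1}(2b^2)^{k+1}}=\frac{2^{-(k+1)}}{4b},$$

which proves (7) for $k+1$. So $\mathbf z^k$ always lies in the box of the $k$-th configuration. Since $X_1^k-U^k$ has the sign of $z_1^k-1$, the proposition follows. ∎

### C.2 Supplementary Materials for Section 5.2

Put $H_0=[0,1]$, $H_1=[2,3]$ and $T_\eta=[\![T]\!]_\eta$.

**Lemma C.1.** *Let $0<\eta\le1/2$. Then $T_\eta(0)=0$, and $T_\eta(x)\ge2x$ for $0\le x\le5/4$. Both $T_\eta(H_0)$ and $T_\eta(H_1)$ contain $[0,3]$.*

*Proof.* The two smoothed maxima cancel at $x=0$. For $x\le5/4$ we have $(14-9x)/\eta\ge5$, so

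$$T_\eta'(x)=4-\frac9{1+2^{(14-9x)/\eta}}\ge4-\frac9{33}>2.$$

The unsmoothed values at $1,2,3$ are $4,4,-1$. By Lemma 3.1, smoothing changes them by at most $2\eta\le1$. The last claim follows from the intermediate value theorem. ∎

**Proof of Proposition 5.2.**

*Construction.* The program variables are $\mathbf z=(q,c_1,\dots,c_r,x,f)$. We write $\mathbf y=(q,\mathbf c,x)$. Put $J_0=\{0\}$ and $J_1=[1,\infty)$. The *core* of a non-halting label $(p,\mathbf t,\beta)$ is

$$\{p\}\times J_{t_1}\times\dots\times J_{t_r}\times H_\beta.$$

Let $\Omega$ be the union of the cores. The *box* of the label is the closed $1/4$-neighbourhood of its core. Distinct cores are at distance at least $1$, so these boxes are disjoint.

By Lemma 2.1 there are expressions $S,D_1,\dots,D_r$ in $\mathbf y$ that equal, on each box, the prescribed new state and increments. Let $\mathbf E$ be the simultaneous update

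$$q:=S,\qquad c_i:=c_i+D_i,\qquad x:=T,\qquad f:=1-5\operatorname{dist}(\mathbf y,\Omega).$$

Compile it to $P$ using Proposition 4.1 with any rate. Write $X_x$ and $X_f$ for the loop variables that encode $x$ and $f$. The guard of $\mathcal L$ is

$$W\ge1,\qquad U\ge2W,\qquad X_j\ge1\ \text{ for all }j,\qquad X_f\ge W.$$

The guard of $\mathcal L^>$ also requires $X_x>W$.

The first three conditions imply admissibility. They are preserved by $P$, because its components are non-zero with coefficients in $\mathbb N$ and it raises $U/W$ to the power $N$. The remaining conditions say that $f\ge0$ and, for $\mathcal L^>$, that $x>0$.

*From loops to machines.* Suppose that $\mathcal L$ diverges on a real input. After discarding finitely many iterations we may assume $\mu\eta_0\le1/8$. Since $N\ge2$, this gives

$$\mu\sum_{k\ge1}\eta_k\le\frac18. \tag{8}$$

For every $k$, the guard and Lemma 3.1 give

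$$0\le f^{k+1}\le\frac98-5\operatorname{dist}(\mathbf y^k,\Omega).$$

Hence $\operatorname{dist}(\mathbf y^k,\Omega)<1/4$, and $\mathbf y^k$ lies in the box of a unique non-halting label $(p_k,\mathbf t^k,\beta_k)$.

The value $q^{k+1}$ is within $1/8$ of the new state prescribed by this label and within $1/4$ of $p_{k+1}$. These two integers therefore agree.

Let $n_i^0$ be an integer nearest to $c_i^0$. Put $n_i^{k+1}=n_i^k+\Delta_i^k$, where $\Delta_i^k$ is the increment prescribed by the $k$-th label. Since $|c_i^{k+1}-c_i^k-\Delta_i^k|\le\mu\eta_{k+1}$, (8) gives $|c_i^k-n_i^k|\le5/8$ for all $k$. Consequently:

- If $t_i^k=0$, then $|c_i^k|\le1/4$, so $|n_i^k|\le7/8$ and $n_i^k=0$.
- If $t_i^k=1$, then $c_i^k\ge3/4$, so $n_i^k\ge1/8$ and $n_i^k\ge1$.

Thus $(p_k,\mathbf n^k)$ is an infinite run of $\mathcal M$ on the stream $(\beta_k)$. This proves (1).

If $\mathcal L^>$ diverges, the same argument applies, and in addition $x^k>0$ for all $k$. Suppose that $\beta_k=0$ for all large $k$. Then $0<x^k\le5/4$ and, by Lemma C.1, $x^{k+1}\ge2x^k$ for all large $k$. This is impossible, so the run is fair.

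*From machines to loops.* Let $(p_k,\mathbf n^k)$ be an infinite run on a stream $(\beta_k)$. Take $\lambda=8\mu$ and $\eta_0=1/\lambda$, so that (8) holds.

The variable $x$ evolves on its own, by $x^{k+1}=T_{\eta_{k+1}}(x^k)$. Consider the sets

$$K_m=\{x^0: x^k\in H_{\beta_k}\text{ for }0\le k\le m\}.$$

They are compact and nested. Each is non-empty: choose $x^m\in H_{\beta_m}$ and take preimages successively by Lemma C.1. Fix $x^0\in\bigcap_mK_m$, choosing $x^0=0$ if the stream is identically zero.

Use the input (4) with $\mathbf z^0=(p_0,\mathbf n^0,x^0,0)$. It satisfies the guard of $\mathcal L$. We claim that

$$|q^k-p_k|\le\frac18,\qquad |c_i^k-n_i^k|\le\mu\sum_{j=1}^k\eta_j\le\frac18.$$

This holds for $k=0$. If it holds for $k$, then $\mathbf y^k$ is within $1/8$ of $(p_k,\mathbf n^k,x^k)$, which lies in the core of the $k$-th label. So $S$ and the $D_i$ take their prescribed values at $\mathbf y^k$, and Lemma 3.1 gives the claim for $k+1$. It also gives $f^{k+1}\ge1-5/8-1/8>0$. Hence $\mathcal L$ diverges.

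For the zero stream the input is an integer vector, which proves (2). For a fair run no $x^k$ is zero, since otherwise all later values would be zero and would never lie in $H_1$. So $x^k>0$ for all $k$, and $\mathcal L^>$ diverges. This completes (3). ∎

### C.3 Supplementary Materials for Section 5.3

**Proof of Lemma 5.3.** We may assume that $P$ has degree $L\ge3$. For $0\le i<L$, let $M_i(\mathbf X)$ be the vector of all monomials of degree between $1$ and $i+1$, with $M_0(\mathbf X)=\mathbf X$. There are maps $Q_1,\dots,Q_{L-1}$, whose components are monomials of degree at most two, and an affine map $Q_L$ with the coefficients of $P$, such that

$$M_i=Q_i\circ M_{i-1}\quad(1\le i<L),\qquad P=Q_L\circ M_{L-1}.$$

The new loop has blocks of variables $\mathbf Y_0,\dots,\mathbf Y_{L-1}$, the guard $C(\mathbf Y_0)$, and the simultaneous update

$$\mathbf Y_0:=Q_L(\mathbf Y_{L-1}),\qquad \mathbf Y_i:=Q_i(\mathbf Y_{i-1})\quad(1\le i<L).$$

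For every input we have $\mathbf Y_0^{t+L}=P(\mathbf Y_0^t)$. So if the new loop diverges, the original diverges on $\mathbf Y_0^0$.

Conversely, the input $\mathbf Y_i^0=M_i(\mathbf X^0)$ gives $\mathbf Y_0^t=P^{\lceil t/L\rceil}(\mathbf X^0)$ for all $t\ge0$. The new loop therefore halts on this input exactly when the original halts on $\mathbf X^0$. ∎

**Proof of Theorem 5.4.** Halting is clearly in $\Sigma^0_1$. Take a two-stack machine that, on input $e$, enumerates $\operatorname{dom}\varphi_e$ without repetition and visits state $0$ once for each element, and at no other time. By Proposition 5.1, the associated loop halts on the input computed from $e$ exactly when $\operatorname{dom}\varphi_e\ne\emptyset$. Now apply (F1). Lemma 5.3 gives the version of degree two. ∎

**Proof of Theorem 5.5.**

*Upper bounds.* Termination states that for every $\mathbf X^0$ there is a $k$ at which $C(\mathbf X^k)$ fails. Over $\mathbb Z$ or $\mathbb Q$ this is a $\Pi^0_2$ condition. Over $\mathbb R$ it is $\Pi^1_1$, since a polynomial inequality is an arithmetical property of a real vector.

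If the guard is non-strict, the sets $F_k=\{\mathbf X^0:C(\mathbf X^0),\dots,C(\mathbf X^k)\text{ hold}\}\subseteq\mathbb R^d$ are closed and nested. By compactness, termination over $\mathbb R$ is equivalent to

$$\forall\rho\in\mathbb N\ \ \exists k\in\mathbb N:\quad F_k\cap[-\rho,\rho]^d=\emptyset.$$

The inner condition is decidable by Tarski's decision procedure for the real field. So the problem is in $\Pi^0_2$.

*$\Pi^0_2$-hardness.* Given $e$, take a counter machine for $\varphi_e$ from (F3) and call its counters the work counters. Add an argument $m$, a budget, a clock and an auxiliary counter. Let $\mathcal M_e$ ignore the stream and repeat the following cycle.

1. Empty the work counters, the clock and the auxiliary counter. Increment the budget.
2. Copy $m$ to the input work counter and the budget to the clock, using the auxiliary counter to restore the originals.
3. Run the machine for $\varphi_e$, testing and decrementing the clock before each step. Halt if that machine halts. Return to step 1 when the clock is found empty.

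Every inner loop decrements a counter that it does not increment. So from any configuration, $\mathcal M_e$ either halts or reaches the beginning of step 1. From there it runs forever exactly when $\varphi_e(m)$ is undefined.

If $\varphi_e$ is total, then $\mathcal M_e$ has no infinite run, and $\mathcal L$ terminates over $\mathbb R$ by Proposition 5.2(1). Otherwise $\mathcal L$ diverges on an integer input by Proposition 5.2(2). With (F1), this proves hardness over all three domains.

*$\Pi^1_1$-hardness.* Identify $\mathbb N^{<\omega}$ with $\mathbb N$ by a computable bijection. Given $e$, use (F3) to build a machine with counters $m$ and $a$, a fixed number of work counters, and a distinguished *guessing* state.

In every state other than the guessing state, reading $1$ halts the machine. In the guessing state, reading $0$ increments $a$ and keeps the state, while reading $1$ starts the following routine. It empties the work counters, appends $a$ to the sequence $m$, empties $a$, and decides whether $m\in\mathcal T_e$ while retaining $m$. It returns to the guessing state if so, and halts otherwise.

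A fair run, from any configuration, leaves the guessing state infinitely often. After its first departure it produces an infinite chain of nodes of $\mathcal T_e$, each extending the previous one. Conversely, an infinite branch gives a fair run: start in the guessing state with the empty sequence and $a=0$, supply each entry of the branch as that many zeros followed by a one, and supply zeros during the routine.

By Proposition 5.2(3), $\mathcal L^>$ terminates over $\mathbb R$ exactly when $\mathcal T_e$ has no infinite branch. Now apply (F2).

Both reductions use a fixed number of counters, and hence a fixed number of variables. Lemma 5.3 gives the versions of degree two. ∎

## D Supplementary Materials for Section 6

**Proof of Corollary 6.1.** Take the map $P$ and the input computed from $e$ in the proof of Theorem 5.4. Replace the coordinate $X_1$ by $X_1-U$. Then $u_k=X_1^k-U^k$ is a coordinate of an orbit of a fixed integer polynomial map in four variables. By Proposition 5.1, the number of its negative terms equals the cardinality of $\operatorname{dom}\varphi_e$. Hardness follows from (F1), and the upper bounds follow from the definitions. ∎

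**Proof of Corollary 6.2.** Take $P$ from Theorem 5.4 and a positive integer input $\mathbf v$. Number the four variables $1,\dots,4$, and add two types $s$ and $\bot$. Choose an integer $K\ge\max_j\big(P_j(1,1,1,1)+v_j\big)$. Define offspring generating functions

$$G_j(\boldsymbol\xi)=\frac{P_j(\xi_1,\dots,\xi_4)+v_j\xi_s}{K}+\rho_j\xi_\bot\quad(1\le j\le4),\qquad G_s=G_\bot=\xi_\bot,$$

where $\rho_j\ge0$ makes the coefficients sum to one.

The vector $\boldsymbol\pi(0)$ is the indicator of $s$, and conditioning on the first generation gives $\boldsymbol\pi(k+1)=G(\boldsymbol\pi(k))$. Thus $\boldsymbol\pi(1)=(\mathbf v/K,0,0)$. By homogeneity of $P$, the vector $\boldsymbol\pi(k+1)$ is a positive multiple of $(P^k(\mathbf v),0,0)$ for every $k\ge0$.

Let $i$ and $j$ be the types of $X_1$ and $U$. Then $\pi_i(k)\ge\pi_j(k)$ for all $k$ exactly when the loop of Theorem 5.4 diverges on $\mathbf v$. ∎
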